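# A Short Derivation of the Improved Quantum Projection Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Zhang and Petersen obtained an improved quantum projection filter by minimizing a truncated Stratonovich expansion of the approximation error, first over the diffusion and then over the drift. This note gives a simpler proof of their optimality theorem, for any inner product that defines both the error norm and the projection. The error is projected onto the tangent space before it is averaged over the noise. The first order term then drops out, and the drift is found by replacing a squared increment with its mean. No orthogonality relations between stochastic integrals are needed, and the objective is never evaluated. We also give a short proof of the accompanying remainder estimate, at deterministic times, with a stronger moment assumption and a different constant. Two examples show that neither the matching of norm and projection nor the stronger assumption can simply be dropped.

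**Keywords.** Quantum projection filters; mean square optimality; Stratonovich stochastic Taylor expansions; orthogonal projection.

## 1 Introduction

The conditional state of a continuously observed quantum system solves a matrix valued stochastic differential equation (SDE) called the quantum filter [Bouten *et al.* (2007)]. Its size grows quadratically with the dimension of the system. A projection filter reduces the cost of solving it by confining the state to a submanifold. This method was developed for classical systems in [Brigo *et al.* (1998)], and for quantum systems in [van Handel & Mabuchi (2005)] and [Gao *et al.* (2019)].

The question of which SDE on the submanifold is optimal was studied in [Armstrong & Brigo (2016)]. Theorem 1 there derives the Itô-vector projection by minimizing the mean square of a truncated expansion of the error. Theorem 2 there shows separately that the same drift minimizes the norm of the expected truncated error. The derivation in [Armstrong *et al.* (2018)] avoids stochastic Taylor expansions and characterizes this projection through a weak criterion. The quantum version of the mean square result is Theorem 4.1 of [Gao *et al.* (2020a)], the main theorem of a paper we call GZP. A design based on Itô expansions appears in [Gao *et al.* (2020b)].

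Armstrong and Brigo's Theorem 1 and the theorem of GZP are proved in the same way: the error is written in terms of mutually orthogonal stochastic integrals, its mean square is computed, and the result is minimized by projection. In this note we project first, which makes the other two steps unnecessary. What remains is Pythagoras' theorem and the fact that the best constant approximation to a random vector is its mean. The formulas are those of the earlier authors, and the averaging step is closest to Theorem 2 of [Armstrong & Brigo (2016)]. Our contribution is the shorter argument, which also solves the problem for any nonzero observation increment with a finite fourth moment (Corollary 4.1).

**Notation.** $\mathbb A$ is the real vector space of Hermitian $n\times n$ matrices, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\mathrm i=\sqrt{-1}$. Results of GZP and of Armstrong and Brigo are cited from the arXiv versions.

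## 2 The Quantum Filter and Its Approximation on a Submanifold

For a Hamiltonian $H\in\mathbb A$ and an $n\times n$ coupling operator $L$, define two linear maps on $\mathbb A$ by
$$
D^0X=-\mathrm i[H,X]-\tfrac12\big((L+L^\dagger)LX+XL^\dagger(L+L^\dagger)\big),\qquad D^1X=LX+XL^\dagger .
$$
The unnormalized quantum filter is
$$
d\bar\rho_t=D^0\bar\rho_t\,dt+D^1\bar\rho_t\circ dY_t, \tag{1}
$$
and the conditional state is $\rho_t=\bar\rho_t/\operatorname{Tr}\bar\rho_t$. As in GZP, expectations refer to the reference measure under which the observation $Y$ is a standard Wiener process. The only exception is Corollary 4.1. Since $D^1D^1X=L^2X+2LXL^\dagger+X(L^\dagger)^2$, we have
$$
D^0X+\tfrac12D^1D^1X=-\mathrm i[H,X]+LXL^\dagger-\tfrac12(L^\dagger LX+XL^\dagger L)=:\mathscr L^\dagger_{L,H}(X). \tag{2}
$$

Let $\Theta\subset\mathbb R^m$ be open, and let $\theta\mapsto\bar\rho_\theta\ge0$ be a smooth embedding of $\Theta$ in $\mathbb A$. A quantum projection filter is an SDE
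$$
d\theta_t=f(\theta_t)\,dt+g(\theta_t)\circ dY_t \tag{3}
$$
with smooth coefficients. Its output $\bar\rho_{\theta_t}$ is used in place of $\bar\rho_t$.

The differential $Ju=\sum_iu_i\,\partial_i\bar\rho_\theta$ is an isomorphism from $\mathbb R^m$ onto the tangent space at $\bar\rho_\theta$. We write $\vartheta_*$ for its inverse. Let $\langle\cdot,\cdot\rangle_\theta$ be any inner product on $\mathbb A$ depending smoothly on $\theta$. Its norm is denoted by $\|\cdot\|_\theta$, and its orthogonal projection onto the tangent space by $\Pi$. The dependence of $J$, $\vartheta_*$ and $\Pi$ on $\theta$ is suppressed.

## 3 The Stratonovich Stochastic Taylor Expansion

We recall the expansion from [Kloeden & Platen (1999)]. For a smooth $\phi:\Theta\to\mathbb A$, put
$$
\underline L^0\phi=\sum_if_i\,\partial_i\phi,\qquad \underline L^1\phi=\sum_ig_i\,\partial_i\phi .
$$
A multi-index is a finite, possibly empty, word $\alpha=(\alpha_1,\dots,\alpha_l)$ in the letters $0$ and $1$. Its weight $|\alpha|$ is the number of ones plus twice the number of zeros. Concatenation is written $*$, and $\underline L_\alpha=\underline L^{\alpha_1}\cdots\underline L^{\alpha_l}$. Fix a deterministic time $t$ and a step $\delta>0$. For $s\ge t$, define
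$$
\mathrm I^{\emptyset}_s=1,\qquad \mathrm I_s^{\alpha*(0)}=\int_t^s\mathrm I_u^\alpha\,du,\qquad \mathrm I_s^{\alpha*(1)}=\int_t^s\mathrm I_u^\alpha\circ dY_u .
$$

**Definition 3.1.** The order $k$ expansion of $\phi(\theta_s)$ at time $t$ is
$$
\mathrm{SE}_k(\phi)_s=\sum_{|\alpha|\le k}\mathrm I_s^\alpha\,(\underline L_\alpha\phi)(\theta_t).
$$

Equation (1) has the form (3) on the space $\mathbb A$. The definition therefore applies to $\bar\rho_s$ as well, with $\phi$ the identity map.

Let $Z_k$ be the order $k$ expansion of $\bar\rho_{\theta_{t+\delta}}$ minus that of $\bar\rho_{t+\delta}$, where (1) is restarted at time $t$ from $\bar\rho_{\theta_t}$. Write $w=Y_{t+\delta}-Y_t$. The nonempty words of weight at most two are $(1)$, $(0)$ and $(1,1)$, and their integrals are $w$, $\delta$ and $w^2/2$. Hence, at $\theta=\theta_t$,
$$
Z_1=w\,(Jg-D^1\bar\rho_\theta),\qquad Z_2=Z_1+\delta\,(Jf-D^0\bar\rho_\theta)-w^2C, \tag{4}
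$$
where
$$
C=\tfrac12\big(D^1D^1\bar\rho_\theta-\underline L^1\underline L^1\bar\rho_\theta\big)
$$
does not involve $f$.

The next estimate motivates the truncation. It is not used in Section 4.

**Theorem 3.1.** Let $k\ge0$ and $0<\delta\le1$, and let the solution of (3) remain in $\Theta$ up to time $t+\delta$. Assume that $\mathbb E\|\underline L_\beta\phi(\theta_s)\|_F^2\le K$ for all $s\in[t,t+\delta]$ and all $\beta$ of weight $k+1$ or $k+2$. Then
$$
\mathbb E\big\|\phi(\theta_{t+\delta})-\mathrm{SE}_k(\phi)_{t+\delta}\big\|_F^2\le25K\delta^{k+1}.
$$

The proof is in the Appendix. The order in $\delta$ is classical [Kloeden & Platen (1999), Section 5.10]. Example 5.2 explains why the assumption differs from that of Theorem 3.1 in GZP.

## 4 A Short Proof of Optimality

The design problem of GZP treats the current point $\theta_t$ as given and selects the coefficients for the next step.

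*Problem 4.1.* Minimize $\mathbb E\|Z_1\|_{\theta_t}^2$ over $g$. With this $g$ fixed, minimize $\mathbb E\|Z_2\|_{\theta_t}^2$ over $f$.

**Theorem 4.1** (GZP, Theorem 4.1). Let the norm and $\Pi$ come from the same inner product, as in Section 2. For every $\delta>0$, Problem 4.1 is solved by
$$
g^\star(\theta)=\vartheta_*\Pi\big(L\bar\rho_\theta+\bar\rho_\theta L^\dagger\big), \tag{5}
$$
$$
f^\star(\theta)=\vartheta_*\Pi\Big(\mathscr L_{L,H}^\dagger(\bar\rho_\theta)-\tfrac12\underline L^1\underline L^1\bar\rho_\theta\Big), \tag{6}
$$
where $\underline L^1$ is formed with $g^\star$. Conditionally on $\theta_t=\theta$, these are the unique minimizing values of $g(\theta)$ and $f(\theta)$.

*Proof.* It suffices to minimize conditionally on $\theta_t=\theta$, so that only $w$ is random in (4). At each stage the unknown adds a tangent vector to $Z_k$. By Pythagoras' theorem we may therefore replace $Z_k$ with $\Pi Z_k$.

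Now $\Pi Z_1=wJ(g-g^\star)$, which vanishes almost surely exactly when $g(\theta)=g^\star(\theta)$. With $g=g^\star$, (4) gives
$$
\Pi Z_2=\delta\,(Jf-\Pi D^0\bar\rho_\theta)-w^2\,\Pi C. \tag{7}
$$
The first term is a constant. The unique constant closest to $w^2\Pi C$ in mean square is its mean, $\delta\,\Pi C$. Thus the minimum is attained exactly when $Jf=\Pi(D^0\bar\rho_\theta+C)$, and by (2) this is (6). $\square$

**Remark 4.1.** GZP state Problem 4.1 with $\|\cdot\|_F$, and their proof uses $\Pi$ as the nearest point map for that norm. This is the case $\langle X,X'\rangle_\theta=\operatorname{Tr}(XX')$ above. They then apply the formulas with the quantum Fisher projection, for which Theorem 4.1 gives optimality in the Fisher norm. The statement pairing the Fisher projection with the objective $\mathbb E\|Z_k\|_F^2$ is false in general (Example 5.1). However, for any smooth family of linear projections $\Pi$ onto the tangent spaces, the second paragraph of the proof shows that (5) and (6) successively minimize $\mathbb E\|\Pi Z_k\|_F^2$.

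The proof uses very little about the law of $w$. To state what it gives for other laws, let $f^{\rm S}=\vartheta_*\Pi D^0\bar\rho_\theta$ be the drift of the earlier filter in [Gao *et al.* (2019)].

**Corollary 4.1.** Suppose that, given $\theta_t=\theta$, the increment $w$ has any law with a finite fourth moment and with $\kappa:=\mathbb E[w^2\mid\theta_t=\theta]/\delta>0$. Then the conditional form of Problem 4.1, with $Z_k$ given by (4), is solved by $g^\star$ and
$$
f(\theta)=(1-\kappa)f^{\rm S}(\theta)+\kappa f^\star(\theta).
$$
Under the physical law of the observations, $|\sqrt\kappa-1|\le\|L+L^\dagger\|_{\rm op}\sqrt\delta$ almost surely.

*Proof.* The mean of $w^2\Pi C$ in (7) is now $\kappa\delta\,\Pi C$, so the minimizer satisfies $Jf=\Pi(D^0\bar\rho_\theta+\kappa C)$. This is the stated formula.

Under the physical law, $dY_s=\operatorname{Tr}(\rho_s(L+L^\dagger))\,ds+dW_s$, where $W$ is a Wiener process in the observation filtration [Bouten *et al.* (2007)]. Hence $|w-(W_{t+\delta}-W_t)|\le\|L+L^\dagger\|_{\rm op}\,\delta$. The bound follows from the triangle inequality in conditional $L^2$. $\square$

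The explicit Itô equation in Remark 4.2 of GZP follows by taking traces. Let $\rho_0>0$, let $A_1,\dots,A_m\in\mathbb A$ commute and be linearly independent, and set
$$
\bar\rho_\theta=e^{\frac12\sum_i\theta_iA_i}\rho_0\,e^{\frac12\sum_i\theta_iA_i}. \tag{8}
$$
The quantum Fisher inner product is $\langle X',X\rangle_\theta=\operatorname{Tr}(X'X^{(e)})$, where $X^{(e)}\in\mathbb A$ is determined by $X=\frac12(\bar\rho_\theta X^{(e)}+X^{(e)}\bar\rho_\theta)$. Define the matrices
$$
R=\big(\operatorname{Tr}(\bar\rho_\theta A_pA_q)\big)_{p,q},\qquad \Delta_j=\big(\operatorname{Tr}(\bar\rho_\theta A_pA_qA_j)\big)_{p,q}.
$$
The assumptions make $R$ positive definite.

**Corollary 4.2.** For the family (8) with the Fisher inner product, the filter of Theorem 4.1 has the Itô form $d\theta_t=\bar f\,dt+g\,dY_t$, where
$$
(Rg)_j=\operatorname{Tr}\big(\bar\rho_\theta(A_jL+L^\dagger A_j)\big),\qquad (R\bar f)_j=\operatorname{Tr}\big(A_j\mathscr L^\dagger_{L,H}(\bar\rho_\theta)\big)-\tfrac12g^T\Delta_jg .
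$$

*Proof.* The Itô drift is $\bar f=f+\frac12\sum_pg_p\partial_pg$, so (6) reads
$$
J\bar f=\Pi\Big(\mathscr L^\dagger_{L,H}(\bar\rho_\theta)-\tfrac12\sum_{p,q}g_pg_q\,\partial_p\partial_q\bar\rho_\theta\Big).
$$
Take the trace against $A_j$ of this equation and of $Jg=\Pi D^1\bar\rho_\theta$. Since $(\partial_j\bar\rho_\theta)^{(e)}=A_j$, this trace is the inner product with a tangent vector, so $\Pi$ may be omitted. Finally, the function $\operatorname{Tr}(\bar\rho_\theta A_j)=\operatorname{Tr}(\rho_0e^{\sum_i\theta_iA_i}A_j)$ has the $j$th row of $R$ as its gradient and $\Delta_j$ as its Hessian. $\square$

## 5 Comparison with Earlier Work

The proof in GZP rewrites $Z_2$ in terms of $\delta$, $w$ and $(w^2-\delta)/2$, invokes the orthogonality of these variables, and evaluates the objective. The corresponding steps in [Armstrong & Brigo (2016)] are Lemma 1 and Proposition 3. This route needs $\mathbb Ew=0$, $\mathbb Ew^2=\delta$ and $\mathbb Ew^3=0$, and the evaluation also needs the value of $\mathbb Ew^4$.

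The odd moments serve to remove the cross terms between $Z_1$ and the rest of $Z_2$. Once $g=g^\star$, however, $Z_1$ is normal to the submanifold on every sample path, so it cannot affect the choice of $f$. The only moment computed in Section 4 is therefore $\mathbb Ew^2=\delta$. This is why the same argument covers the physical law, under which $\mathbb Ew$ need not vanish.

The following examples account for the two places where our statements differ from those of GZP.

**Example 5.1** (norm and projection must match). In (8), take $n=2$, $m=1$, $A_1=I$ and $\rho_0=\operatorname{diag}(\frac13,\frac23)$, and let $L=\operatorname{diag}(\frac12,0)$. At $\theta=0$, the Fisher projection gives $g=\frac13$ by Corollary 4.2. However,
$$
\mathbb E\|Z_1\|_F^2=\tfrac{\delta}{9}\big((g-1)^2+4g^2\big)
$$
has its unique minimum at $g=\frac15$.

**Example 5.2** (the remainder estimate needs a stronger assumption). For $k=0$ and general coefficients $f,g$, Theorem 3.1 of GZP assumes only that $\underline L^0\bar\rho_{\theta_s}$ and $\underline L^1\bar\rho_{\theta_s}$ have mean square at most $K$. It concludes that $\mathbb E\|\bar\rho_{\theta_{t+\delta}}-\bar\rho_{\theta_t}\|_F^2\le2K\delta$. For $\lambda\ge1$ and $\theta=(x,y)$, consider
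$$
\bar\rho_\theta=\tfrac12\operatorname{diag}\big(1+\tanh x,\ 1+\lambda^{-1}\tanh y\big),
$$
$$
dx_s=2y_s\circ dY_s,\qquad dy_s=-\lambda y_s\,ds+dY_s,\qquad \theta_0=0 .
$$
Then $\mathbb Ey_s^2\le1/(2\lambda)$, while
$$
\|\underline L^0\bar\rho_\theta\|_F^2\le \tfrac14y^2,\qquad \|\underline L^1\bar\rho_\theta\|_F^2\le y^2+\tfrac1{4\lambda^2}.
$$
So $K=1/\lambda$ is admissible at all times. On the other hand, $x_s=s+2\int_0^sy_u\,dY_u$ tends to $s$ in $L^2$ as $\lambda\to\infty$. Hence
$$
\mathbb E\|\bar\rho_{\theta_{1/2}}-\bar\rho_{\theta_0}\|_F^2\ge\tfrac14\mathbb E\tanh^2x_{1/2}\longrightarrow\tfrac14\tanh^2\tfrac12>0,
$$
although $K\to0$. The uncontrolled term is the Itô correction $\frac12\underline L^1\underline L^1\bar\rho_\theta$, which the assumption in Section 3 bounds. Theorem 4.1 is not affected.

## 6 Conclusions

When the error norm and the projection come from the same inner product, the optimality of the improved quantum projection filter reduces to approximating one random vector by a constant. The solution depends on the law of the observation increment only through its second moment. As in GZP, optimality here concerns the successive minimization of truncated one-step errors. No claim is made about the error over a long time interval.

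## Appendix

**Proof of Theorem 3.1.** We apply the usual last-letter recursion for iterated integrals [Kloeden & Platen (1999), Chapter 5] to the remainder as a whole. For every integer $k$, set
$$
r_k(\phi)_s=\phi(\theta_s)-\mathrm{SE}_k(\phi)_s,
$$
where $\mathrm{SE}_k=0$ for $k<0$. For $k\ge0$, this remainder vanishes at $s=t$.

Use the chain rule on $\phi(\theta_s)$, and group the nonempty words in $\mathrm{SE}_k$ by their last letter. Since $\underline L_{\alpha*(i)}\phi=\underline L_\alpha(\underline L^i\phi)$, we obtain for every $k$
$$
dr_k(\phi)=r_{k-2}(\underline L^0\phi)\,ds+r_{k-1}(\underline L^1\phi)\circ dY_s .
$$
By the same identity, the diffusion coefficient of $r_{k-1}(\underline L^1\phi)$ is $r_{k-2}(\underline L^1\underline L^1\phi)$. The Itô form is therefore
$$
dr_k(\phi)=\Big(r_{k-2}(\underline L^0\phi)+\tfrac12r_{k-2}(\underline L^1\underline L^1\phi)\Big)ds+r_{k-1}(\underline L^1\phi)\,dY_s. \tag{9}
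$$

We show by induction on $k\ge-1$ that, for every $\phi$ satisfying the moment assumption at order $k$,
$$
\big(\mathbb E\|r_k(\phi)_{t+u}\|_F^2\big)^{1/2}\le c_k\sqrt K\,u^{(k+1)/2},\qquad 0<u\le\delta. \tag{10}
$$
For $k=-1$ the assumption includes the empty word, so (10) holds with $c_{-1}=1$. For $k=0$, Minkowski's inequality and the Itô isometry applied to (9) give the bound $\sqrt K(\frac32u+\sqrt u)$. As $u\le1$, we may take $c_0=\frac52$.

Let $k\ge1$. The assumption for $\phi$ at order $k$ implies it for $\underline L^1\phi$ at order $k-1$, and for $\underline L^0\phi$ and $\underline L^1\underline L^1\phi$ at order $k-2$. The same two estimates then bound the left side of (10) by
$$
\sqrt K\left(\tfrac32c_{k-2}\int_0^uv^{(k-1)/2}dv+c_{k-1}\Big(\int_0^uv^k\,dv\Big)^{1/2}\right).
$$
Thus (10) holds with
$$
c_k=\frac{3c_{k-2}}{k+1}+\frac{c_{k-1}}{\sqrt{k+1}} .
$$
Direct calculation gives $c_1<3.27$, $c_2<4.39$, $c_3<4.65$ and $c_4<4.72$. For $k\ge5$, the two coefficients in the recursion sum to less than one. Hence $c_k\le5$ for all $k$, and squaring (10) at $u=\delta$ proves the theorem. $\square$

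## References

Armstrong J. & Brigo D. (2016). Optimal approximation of SDEs on submanifolds: the Itô-vector and Itô-jet projections. arXiv:1610.03887. Journal version, with E. Rossi Ferrucci: *Proceedings of the London Mathematical Society*, 119 (2019), 176–213.

Armstrong J., Brigo D. & Rossi Ferrucci E. (2018). Projections of SDEs onto submanifolds. arXiv:1810.03923.

Bouten L., van Handel R. & James M. R. (2007). An introduction to quantum filtering. *SIAM Journal on Control and Optimization*, 46, 2199–2241.

Brigo D., Hanzon B. & LeGland F. (1998). A differential geometric approach to nonlinear filtering: the projection filter. *IEEE Transactions on Automatic Control*, 43, 247–252.

Gao Q., Zhang G. & Petersen I. R. (2019). An exponential quantum projection filter for open quantum systems. *Automatica*, 99, 59–68.

Gao Q., Zhang G. & Petersen I. R. (2020a). An improved quantum projection filter. *Automatica*, 112, 108716. arXiv:1909.13524.

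Gao Q., Dong D., Petersen I. R. & Ding S. X. (2020b). Design of a quantum projection filter. *IEEE Transactions on Automatic Control*, 65, 3693–3700.

Kloeden P. E. & Platen E. (1999). *Numerical Solution of Stochastic Differential Equations.* Berlin: Springer.

van Handel R. & Mabuchi H. (2005). Quantum projection filter for a highly nonlinear model in cavity QED. *Journal of Optics B: Quantum and Semiclassical Optics*, 7, S226–S236.
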